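\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\one}{\mathbf 1}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title[Duality for networks with mutual assistance]{Duality and ruin asymptotics for risk and queueing networks with mutual assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider insurance companies which cover each other's deficits at proportional costs. When the companies form a ring, as in the bivariate model of Ivanovs and Boxma, we show that the model is dual to a system of coupled processors with reciprocal rates. The duality holds path by path and for all positive rates. Among strongly connected networks whose cost matrix has spectral radius above one, only rings have a continuous finite-dimensional dual, but all have a dual recursion indexed by prices. For all these networks we derive exact Cram\'er--Lundberg asymptotics along every strictly positive direction of initial capital. Here the increments are iid, non-degenerate and satisfy Cram\'er and non-arithmetic conditions, while their components may be dependent. Finally, we take two such companies with centred, non-degenerate, finite-variance increments allowing a simultaneous gain. Their survival probability is regularly varying in the horizon whenever an explicit exponent is below one, which is always so under non-negative correlation.
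\end{abstract}

\keywords{Coupled processors, mutual deficit coverage, Siegmund duality, Cram\'er--Lundberg asymptotics, reflection in an orthant}

\maketitle

\section{Introduction}
In dimension one, the probability of ruin is the tail probability of the workload in a queue fed by the time-reversed input~\cite{AA,siegmund}. This duality carries over to several companies as long as they do not interact~\cite{BBRW}.

Ivanovs and Boxma~\cite{IB} introduced a model of two interacting companies, where a unit of deficit of company $i$ costs the other company~$r_i$. For independent compound Poisson claims they found the survival probability by a method developed for coupled processors~\cite{BI,CB}, that is, queues in which an idle server helps a busy one. The same Wiener--Hopf factors appeared in both solutions, and they suggested that a duality might be responsible. Ivanovs~\cite{I} then obtained stochastic decompositions in both models and observed that their stability regions match when the rates are inverted. He also reported that no simple duality was available.

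We show that the duality exists and requires no distributional assumptions. Take coupled processors with assistance rates $\rho_1=1/r_2$ and $\rho_2=1/r_1$, start them empty, feed them the reversed net claims, and let $(W_1,W_2)$ be the final workload. If $r_1r_2\geq1$, the companies survive from the capitals $(x_1,x_2)$ exactly when
\begin{equation}\label{eq:intro}
x_1+r_2x_2\geq W_1+r_2W_2\qquad\text{and}\qquad r_1x_1+x_2\geq r_1W_1+W_2.
\end{equation}
If $r_1r_2<1$, the word `and' is replaced by `or'. One consequence is a decomposition of a workload functional for $\rho_1\rho_2>1$, which was sought in~\cite{I}.

We also determine how far the duality extends. It holds on a ring of any size. Any other strongly connected network with costly transfers, meaning that the cost matrix has spectral radius above one, has no continuous finite-dimensional dual. It does have an infinite-dimensional one, given by a recursion of Lindley type.

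These duals give two classical results of ruin theory in settings where no transform is known to us. The first is the Cram\'er--Lundberg theorem for every such network, under light-tail and non-degeneracy conditions and with all capitals growing in proportion. The decay is purely exponential and its rate is explicit. The second concerns two companies with costly transfers and zero safety loading. We prove regular variation of the survival probability under second moments only, provided a simultaneous gain is possible and the exponent is below one.

Let us comment on earlier work. Set-valued duals of general stochastic recursions were constructed in~\cite{BS}; the question here is when the dual is a queueing network. The case of infinite rates, where no transfers take place, goes back to~\cite{GS}, and reversal of the ring resembles the reversibility of tandem lines~\cite{muth}. A different notion of duality, for spectral radius below one, is studied in~\cite{rama}. Networks with costly transfers and jump input appear in~\cite{BC}, where least solutions are constructed and the failure time is described by a linear program. Our price paths are analogous to the dual variables used for hedging under transaction costs~\cite{kabanov}. For ruin asymptotics without transfers see~\cite{APP,collamore}. Moments of passage times of driftless reflected walks in a quadrant are treated in~\cite{AIM}, with the exponent of~\cite{VW} that also appears below.

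We describe the models in \S\ref{sec:models} and state the results in \S\ref{sec:results}. The duality statements are proved in \S\ref{sec:dualproofs} and the asymptotic ones in \S\ref{sec:asproofs}.

\section{The models}\label{sec:models}
Let $d\geq2$. Inequalities between vectors and the parts $z^\pm=\max(\pm z,0)$ are understood coordinatewise, and $z>0$ means that all coordinates are positive. We write $e_i$ for the unit vectors and $\one$ for their sum. Throughout, $Q$ is an irreducible non-negative $d\times d$ matrix with zero diagonal, $\spr(Q)$ is its spectral radius, and $R=I-Q$. Define
\begin{equation}\label{eq:cascade}
\Theta z=z^+-Qz^-=z+Rz^-,\qquad \Pi z=\lim_{k\to\infty}(\Theta^kz)^+.
\end{equation}
The limit exists because $(\Theta z)^+\leq z^+$. Both maps are non-decreasing, and $\Pi z\leq z^+$. We call $(\Theta^kz)_{k\geq0}$ the \emph{cascade} from $z$, and say that it \emph{reaches} $i$ if $(\Theta^kz)_i<0$ for some~$k$. A coordinate that becomes non-positive remains so.

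\subsection{Risk networks}
Company $j$ pays $Q_{ji}$ for each unit of deficit of company~$i$. Thus $\Theta$ refills all deficits and charges the guarantors, which may create new deficits. Given capitals $x\geq0$ and increments $\xi_1,\xi_2,\ldots\in\R^d$, put $X(n)=\xi_1+\dots+\xi_n$ and
\[Z(0)=x,\qquad Z(n)=\Pi(Z(n-1)+\xi_n).\]
\emph{Ruin occurs at step $n$ if the cascade from $Z(n-1)+\xi_n$ reaches every company.}

Let $\cS(\xi_1,\ldots,\xi_n)$ be the set of $x\geq0$ for which no ruin occurs in the first $n$ steps. For random increments, $\phi_n(x)$ is the probability that $x$ belongs to this set, and $\phi(x)=\lim_n\phi_n(x)$. The case of main interest is $\spr(Q)>1$. It holds, for example, when every unit of deficit costs the guarantors more than one unit in total.

\subsection{Rings and coupled processors}
The network is a \emph{ring} if, after relabelling, the only non-zero entries of $Q$ are $Q_{i+1,i}=r_i\in(0,\infty)$, with indices taken modulo~$d$. Every network with $d=2$ is a ring. We put $\gamma=r_1\cdots r_d=\spr(Q)^d$.

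The associated coupled processors are described by the matrix $Q^*$ whose only non-zero entries are $Q^*_{i,i+1}=1/r_i$. Define $\Theta^*,\Pi^*$ by~\eqref{eq:cascade} with $Q^*$ in place of $Q$. A net input $\zeta$ changes the workload from $w$ to $\Pi^*(w+\zeta)$. That is, \emph{a unit of unused capacity of server $i+1$ removes $1/r_i$ units of work from queue~$i$}. For $\gamma>1$ we have $\spr(Q^*)<1$, and this recursion is the Harrison--Reiman reflection~\cite{HR} of the input, with reflection matrix $I-Q^*$.

The bivariate models of~\cite{I,IB} are obtained by taking $\xi_k=cT_k-J_k$, where $c>0$ is the vector of premium rates, $T_k$ are the interarrival times and $J_k$ are the claim vectors. Then $Z$ is the risk process at claim epochs. The map $w\mapsto\Pi^*(w-\xi_k)$ gives the workload just before the next arrival when an idle server $i$ adds $\rho_ic_i$ to the speed of the other, with $\rho_1=1/r_2$ and $\rho_2=1/r_1$. Our setting also allows renewal arrivals, common shocks and jumps of both signs.

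\section{Duality and its consequences}\label{sec:results}
\subsection{Duality on a ring}
Consider the linear forms with $d$ terms
\[\lambda_k(z)=z_k+r_{k-1}z_{k-1}+r_{k-1}r_{k-2}z_{k-2}+\dots+r_{k-1}\cdots r_{k-d+1}z_{k-d+1},\]
which express the position of the whole ring in the money of company~$k$. Define the closed cone
\[K=\begin{cases}\{z:\min_k\lambda_k(z)\geq0\},&\gamma\geq1,\\ \{z:\max_k\lambda_k(z)\geq0\},&\gamma<1.\end{cases}\]

\begin{thm}\label{thm:ring}
Consider a ring with arbitrary rates $r_i\in(0,\infty)$ and any $\xi_1,\ldots,\xi_n\in\R^d$. Let $W(0)=0$ and $W(k)=\Pi^*(W(k-1)-\xi_{n-k+1})$ for $k=1,\ldots,n$. Then
\[\cS(\xi_1,\ldots,\xi_n)=\{x\geq0:\ x-W(n)\in K\}.\]
If all companies but $k$ start at $0$, the least capital of company $k$ ensuring survival is $\lambda_k(W(n))$.
\end{thm}

For $d=2$ this is~\eqref{eq:intro}. In particular, the minimal capitals on the axes determine the whole survival set.

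By monotonicity of $\Pi^*$, the final workload increases with the horizon $n$ to a limit $W\in[0,\infty]^d$. The set $\{w\geq0:x-w\in K\}$ is compact and is preserved by decreasing $w$ within the orthant. Hence, for iid increments,
\begin{equation}\label{eq:law}
\phi_n(x)=\p(x-W(n)\in K),\qquad \phi(x)=\p(W\text{ is finite},\ x-W\in K),
\end{equation}
where $W(n)$ may be taken to be the workload of an initially empty system after $n$ steps. If $W$ is a.s.\ finite, it is the limiting workload of this system.

Following~\cite{I}, let $U_{r_1,r_2}$ be the least capital of the first company ensuring survival forever when the second starts at $0$. A rate equal to $0$ means that the corresponding deficits are refilled for free. For independent Cram\'er--Lundberg processes, \cite[Thm.~1]{I} states that $U_{r_1,r_2}\eqd U_{r_1,0}+U'_{0,r_2}$ with independent summands. Its safety loading assumption is the stability condition of the processors with reciprocal rates. Theorem~\ref{thm:ring} gives $U_{r_1,r_2}=W_1+r_2W_2$, and Poisson arrivals see time averages, so we obtain the following.

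\begin{cor}
For two stable coupled processors with independent compound Poisson inputs and any $\rho_1,\rho_2\in(0,\infty)$, the stationary workload satisfies
\[W_1+W_2/\rho_1\eqd U_{1/\rho_2,0}+U'_{0,1/\rho_1}\]
with independent summands.
\end{cor}

Each summand depends on one rate only. The restrictions in the queueing decomposition~\cite[Thm.~2]{I}, namely $\rho_1\rho_2<1$ and stability of each queue on its own, are not needed for this functional.

For $\gamma>1$ the duality extends to inputs of unbounded variation. Given a c\`adl\`ag path $X$ with $X(0-)=X(0)=0$, say that the ring survives on $[0,t]$ if $x+X+RL\geq0$ on $[0,t]$ for some non-decreasing $L\geq0$. For step paths this is the previous notion, see Lemma~\ref{lem:least}.

\begin{cor}\label{cor:cont}
Let $\gamma>1$ and let $X$ be continuous at $t$. Let $W(\cdot)$ be the Harrison--Reiman reflection, with matrix $I-Q^*$, of the path $s\mapsto X((t-s)-)-X(t)$. Then the ring survives on $[0,t]$ from $x\geq0$ if and only if $x-W(t)\in K$.
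\end{cor}

\subsection{General networks}
Assume that $\spr(Q)\geq1$ and define the polyhedral cone of \emph{prices}
\[\cP=\{p\geq0:\ Q^\top p\geq p\}.\]
These are the valuations of the capitals under which no transfer creates value. The cone contains the left Perron vector of~$Q$.

\begin{prop}\label{prop:price}
Let $\spr(Q)\geq1$ and $x\geq0$. Then $x\in\cS(\xi_1,\ldots,\xi_n)$ if and only if
\begin{equation}\label{eq:price}
q_1\cdot x+\sum_{k=1}^nq_k\cdot\xi_k\geq0\qquad\text{for all }q_1\geq\dots\geq q_n\text{ in }\cP.
\end{equation}
\end{prop}

Equivalently, survival means that $p\cdot x\geq M_n(p)$ for all $p\in\cP$, where
\[M_0=0,\qquad M_k(p)=\max\{M_{k-1}(q)-q\cdot\xi_{n-k+1}:\ q\in\cP,\ q\leq p\}.\]
This is a Lindley recursion whose state is a function on~$\cP$. On a ring with $\gamma>1$ the cone $\cP$ is spanned by the coefficient vectors of $\lambda_1,\ldots,\lambda_d$, and the function can be replaced by the vector $W(n)$, which depends continuously on the input. No such reduction is possible elsewhere.

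\begin{thm}\label{thm:converse}
Suppose that $\spr(Q)>1$ and the network is not a ring. For every $N$ there is $n$ such that $\cS(\xi_1,\ldots,\xi_n)$ is not a function of $w(\xi_1,\ldots,\xi_n)$ for any continuous map $w:(\R^d)^n\to\R^N$.
\end{thm}

\subsection{Cram\'er--Lundberg asymptotics}
Let the increments be iid and put $\Lambda(q)=\log\e e^{-q\cdot\xi_1}$. We assume the following.
\begin{itemize}
\item[(A1)] The law of $\xi_1$ is not concentrated on an affine hyperplane.
\item[(A2)] The extreme rays of $\cP$ have generators $p^1,\ldots,p^m$ with $\Lambda(p^j)=0$, and $\Lambda$ is finite in a neighbourhood of each of the points $0,p^1,\ldots,p^m$.
\item[(A3)] Each $p^j\cdot\xi_1$ is non-arithmetic.
\end{itemize}
Thus $p^j$ is found by solving a one-dimensional Lundberg equation on the $j$-th ray.

\begin{thm}\label{thm:CL}
Let $\spr(Q)\geq1$ and assume {\rm(A1)--(A3)}. For $a\in(0,\infty)^d$ let $\kappa(a)=\min_jp^j\cdot a$, and let $J(a)$ be the set of minimizing indices. Then
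\[1-\phi(ua)\sim e^{-\kappa(a)u}\sum_{j\in J(a)}C_j\qquad\text{as }u\to\infty,\]
where the constants $C_j$, $j\in J(a)$, are positive, finite and do not depend on~$a$.
\end{thm}

Constant sequences in~\eqref{eq:price} correspond to an idealized group, which only has to be able to settle its deficits at each time and never actually pays for a transfer. That group has the decay rate $\kappa(a)$ as well. So the accumulated cost of transfers affects only the constant, however high the rates are.

\subsection{Zero safety loading}
Let $d=2$ and let the increments be iid with mean zero and a finite non-singular covariance matrix. Denote the standard deviations by $\sigma_1,\sigma_2$ and the correlation by $-\cos\beta$, where $\beta\in(0,\pi)$. Put
\begin{equation}\label{eq:alpha}
\theta(r)=\arctan\frac{r-\cos\beta}{\sin\beta},\qquad \alpha=\frac{\theta(r_1\sigma_1/\sigma_2)+\theta(r_2\sigma_2/\sigma_1)}{\beta}.
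\end{equation}
Note that $\alpha<2$ whenever the correlation is non-negative. For the initially empty dual queue define
\[T=\min\{n\geq1:W(n)=0\},\qquad V(x)=\sum_{n\geq0}\p(x-W(n)\in K,\ T>n).\]

\begin{thm}\label{thm:critical}
In this setting assume that $r_1r_2>1$, $\alpha<2$ and $\p(\xi_1>0)>0$. Then $\p(T>n)$ is regularly varying with index $\alpha/2-1$. For every $x\geq0$ we have $1\leq V(x)<\infty$ and
\[\phi_n(x)\sim\frac{\sin(\pi\alpha/2)}{\pi}\,\frac{V(x)}{n\,\p(T>n)}\qquad\text{as }n\to\infty.\]
In particular, $\phi_n(x)$ is regularly varying with index $-\alpha/2$.
\end{thm}

The exponent in~\eqref{eq:alpha} is a sum of one term for each direction of assistance. In this weaker form the decomposition of~\cite{I} persists for dependent inputs with jumps of both signs.

\section{Proofs of the duality results}\label{sec:dualproofs}
\subsection{Transfers that preserve the cone}
On a ring, both models move along the vectors $v_i=e_i-r_ie_{i+1}$. The definition of $\lambda_k$ gives
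\begin{equation}\label{eq:lambda}
\lambda_k(v_i)=(1-\gamma)1_{\{k=i\}},\qquad \lambda_k(z)-r_{k-1}\lambda_{k-1}(z)=(1-\gamma)z_k.
\end{equation}

\begin{lemma}\label{lem:move}
Let $z'=z+\ell v_i$ with $\ell\geq0$. If $z'_i\leq0$ or $z'_{i+1}\geq0$, then $z\in K$ if and only if $z'\in K$.
\end{lemma}
\begin{proof}
Only $\lambda_i$ may differ at the two points, and for $\gamma=1$ it does not. The assumed inequality holds for $z$ as well as for $z'$. If $\gamma>1$, then by~\eqref{eq:lambda} it gives $\lambda_i\geq r_{i-1}\lambda_{i-1}$ or $r_i\lambda_i\geq\lambda_{i+1}$ at both points. So $\lambda_i\geq0$ follows from the remaining constraints. If $\gamma<1$, the inequalities are reversed, and $\lambda_i\geq0$ implies $\lambda_k\geq0$ for some $k\neq i$. In either case membership of $K$ is decided by the forms $\lambda_k$, $k\neq i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
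We have $\Theta z=z+\sum_iz_i^-v_i$. Add the non-zero terms one at a time. Just after the $i$-th term is added, the $i$-th coordinate is non-positive. Similarly, $-\Theta^*z=-z+\sum_i(z_{i+1}^-/r_i)v_i$, and just after a non-zero $i$-th term is added, coordinate $i+1$ is non-negative. Lemma~\ref{lem:move} therefore shows that for all $x,y\geq0$ and $k\geq0$
\begin{equation}\label{eq:inv}
z-y\in K\iff\Theta^kz-y\in K,\qquad x-z\in K\iff x-(\Theta^*)^kz\in K.
\end{equation}

A coordinate of $\Theta z$ can be negative only if the preceding coordinate of $z$ is negative. So if the cascade misses some company, then $\Pi z=\Theta^dz\geq0$, and $z\in K$ by~\eqref{eq:inv}. If it reaches all companies, then some $\Theta^kz$ is non-positive and non-zero, and $z\notin K$. Since $K+\R^d_+\subset K$, we conclude that
\begin{equation}\label{eq:one}
z-y\in K\iff z\text{ does not cause ruin and }\Pi z-y\in K.
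\end{equation}
Likewise, either $\Pi^*z=(\Theta^*)^dz$, or some $(\Theta^*)^kz$ is non-positive and $\Pi^*z=0$. In the second case both $x-(\Theta^*)^kz$ and $x$ lie in $K$. Hence in both cases
\begin{equation}\label{eq:two}
x-z\in K\iff x-\Pi^*z\in K.
\end{equation}

Let $A_k$ be the statement that there is no ruin in the first $k$ steps and $Z(k)-W(n-k)\in K$. By~\eqref{eq:one} and~\eqref{eq:two}, each of $A_k$ and $A_{k-1}$ says that there is no ruin in the first $k-1$ steps and
\[Z(k-1)+\xi_k-W(n-k)\in K.\]
Thus $A_0$ is equivalent to $A_n$, which is the first claim.

For the second claim, $z=ue_k-W(n)$ has $z_j\leq0$ for all $j\neq k$. Applying~\eqref{eq:lambda} successively at $j=k+1,\ldots,k+d-1$ shows that $z\in K$ if and only if $\lambda_k(z)\geq0$.
\end{proof}

\subsection{Least transfers and prices}
\begin{lemma}\label{lem:least}
Let $\spr(Q)\geq1$ and $x\geq0$. Then $x\in\cS(\xi_1,\ldots,\xi_n)$ if and only if there are vectors $0\leq L(1)\leq\dots\leq L(n)$ with $x+X(k)+RL(k)\geq0$ for all $k\leq n$.
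\end{lemma}
\begin{proof}
We have $\Theta^kz=z+R\ell^k$, where $\ell^0=0$ and
\[\ell^{k+1}=\ell^k+(\Theta^kz)^-=\max(\ell^k,Q\ell^k-z).\]
Let $\ell^\infty$ be the increasing limit, so that the cascade reaches $i$ exactly when $\ell^\infty_i>0$. Call $\ell\geq0$ feasible if $z+R\ell\geq0$. By induction, $\ell^\infty\leq\ell$ for every feasible~$\ell$.

If the cascade misses a company, then $\ell^\infty\geq Q\ell^\infty-z$ and irreducibility show that $\ell^\infty$ is finite. It is then feasible and $\Pi z=z+R\ell^\infty$. Conversely, if a feasible vector exists, then $\ell^\infty$ is the least one. It is not strictly positive, for otherwise we could subtract a small multiple of the right Perron vector of $Q$ and keep feasibility. Thus $z$ causes no ruin exactly when a feasible vector exists.

In case of survival, the cumulative transfers $\hat L(k)$ of the risk process have the required properties. Conversely, let $L$ be given, and suppose there is no ruin before step $k$ and $\hat L(k-1)\leq L(k-1)$, where $\hat L(0)=L(0)=0$. Then $L(k)-\hat L(k-1)$ is feasible for $Z(k-1)+\xi_k$. So step $k$ is survived and $\hat L(k)\leq L(k)$.
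\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:price}]
Take the increments of $L$ as non-negative unknowns in Lemma~\ref{lem:least}. By Farkas' lemma the system is solvable if and only if $\sum_ky_k\cdot(x+X(k))\geq0$ for all $y_1,\ldots,y_n\geq0$ such that $R^\top\sum_{k\geq j}y_k\leq0$ for every $j$. Now put $q_j=\sum_{k\geq j}y_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cont}]
For step paths apply Theorem~\ref{thm:ring} and Lemma~\ref{lem:least}. In general, take step paths $X^\epsilon$ starting at $0$, continuous at $t$, and within $\epsilon$ of $X$ in each coordinate. The reflection map is Lipschitz~\cite[\S14.2]{whitt}, so the corresponding workloads satisfy $W^\epsilon(t)=W(t)+O(\epsilon)$.

Survival for $X$ from $x$ implies survival for $X^\epsilon$ from $x+\epsilon\one$, and hence $x-W(t)\in K$ in the limit. Conversely, $x-W(t)\in K$ implies survival from $x+O(\epsilon)\one$ for $X^\epsilon$, and so for $X$. Multiplying the constraints by the left Perron vector shows that the corresponding $L(t)$ are bounded, because $\spr(Q)>1$. Helly's selection theorem yields an $L$ that works for~$x$.
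\end{proof}

\subsection{Networks other than rings}
We send a deficit repeatedly around a cycle that avoids some company, and show that every round leaves a kink in the survival set.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Draw an arc $i\to j$ when $Q_{ji}>0$, and label a shortest directed cycle as $1\to\dots\to k\to1$. There are no further arcs between its vertices. As the network is not a ring, $k<d$.

Call $p\in\cP\setminus\{0\}$ \emph{visible} if, for some finite input sequence, the survival set agrees near $\one$ with $\{x:p\cdot(x-\one)\geq0\}$. Proposition~\ref{prop:price} with $n=1$ shows that the inner normal of any facet of the cone dual to $\cP$ is visible. Write $s=s(p)=Q^\top p-p\geq0$.

If $p$ is visible, then so is $p+s_ie_i$. To see this, put two steps in front of the input sequence. The first takes $\one$ to a point $z$ with $z_i=-1$ and all other coordinates large, and the second increment is $\one-\Pi z$. For small $h$ these steps take $\one+h$ to $\one+h-h_iRe_i$, and
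\[p\cdot(h-h_iRe_i)=(p+s_ie_i)\cdot h.\]
This update raises $p_i$ to $\sum_jQ_{ji}p_j$, sets $s_i$ to zero, and adds $Q_{ij}s_i$ to each other $s_j$. In particular it preserves $\cP$. By irreducibility, finitely many updates make $p>0$. Then $s\neq0$, since $\spr(Q)\neq1$, and further updates along a path ending next to company $1$ make $s_1>0$. Fix such a visible $p$ and a corresponding input sequence.

Let $n_0=k(N+1)$ and $0=t_0<t_1<\dots<t_{n_0}<\epsilon$. Let $i_m\in\{1,\ldots,k\}$ be congruent to $m$ modulo $k$, and put $g_1=1$, $g_{m+1}=g_mQ_{i_{m+1},i_m}$. Choose the first $n_0$ increments so that coordinate $i_m$ of $\one+X(m)$ equals
\[\sum_{j\leq m,\ i_j=i_m}g_j(t_j-t_{j-1})\]
and all its other coordinates equal $1$. Next take the increment $-X(n_0)$, followed by the sequence fixed above.

Start from $x=\one-ue_1+ve_d$, where $u\in[0,\epsilon]$ and $|v|\leq\delta$. Here $\delta$ is small, and $\epsilon$ is then taken sufficiently small. We claim that at step $m\leq n_0$ only company $i_m$ can be in deficit, and that its deficit is $g_m(u-t_m)^+$. Indeed, by induction the other capitals are close to $1$, whereas the position of company $i_m$ before settlement is
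\[\sum_{j\leq m,\ i_j=i_m}g_j\big[t_j-t_{j-1}-(u-t_{j-1})^++(u-t_j)^+\big]-g_m(u-t_m)^+.\]
Each bracket is non-negative, and all of them vanish when $u\geq t_m$. This proves the claim.

After $n_0+1$ steps the state is $x+\sum_mg_m(u-t_m)^+Re_{i_m}$, which is close to $\one$. Hence survival is equivalent to
\[p_dv\geq p_1u+\sum_{m\leq n_0}s_{i_m}g_m(u-t_m)^+.\]
The survival set thus determines the kinks of the right-hand side, and in particular the $N+1$ numbers $t_m$ with $i_m=1$. Vary these in small intervals and keep the other $t_m$ fixed. A map $w$ as in the theorem would give a continuous injection of an open subset of $\R^{N+1}$ into $\R^N$, contradicting invariance of domain.
\end{proof}

\section{Proofs of the asymptotic results}\label{sec:asproofs}
\subsection{Price paths}
Assume the conditions of Theorem~\ref{thm:CL}, fix $a$, and write $\kappa=\kappa(a)$, $J=J(a)$. We use the dual norms $|v|=\sum_ia_i|v_i|$ and $\|z\|=\max_i|z_i|/a_i$. Let
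\[\Delta=\{q\in\cP:\ q\cdot a\leq\kappa\}.\]
A \emph{price path} is a non-increasing sequence $q_1,q_2,\ldots$ in $\Delta$ which is eventually zero, and its \emph{value} is $-\sum_kq_k\cdot\xi_k$. Let $U$ be the supremum of all values. By Proposition~\ref{prop:price} and homogeneity,
\begin{equation}\label{eq:U}1-\phi(ua)=\p(U>\kappa u).\end{equation}

The polytope $\Delta$ lies in the convex hull of $0,p^1,\ldots,p^m$, and $\Lambda$ is strictly convex by (A1). Hence $\Lambda<0$ on $\Delta$, except at the vertices $0$ and $p^j$, $j\in J$. Let $p$ be one of the latter. For $q'\leq q$ in $\Delta$ we have $|q-q'|=a\cdot(q-q')\leq a\cdot(p-q')$, and so
\begin{equation}\label{eq:away}
|q-q'|\leq|p-q'|,\qquad |p-q|\leq2|p-q'|.
\end{equation}
Thus a price path that has moved away from $p$ cannot come back close to it.

Let $\mu=-\nabla\Lambda(0)$ be the mean of $\xi_1$, and let $\tilde\mu=-\nabla\Lambda(p)$ be the mean of the tilted law $e^{-p\cdot z}\p(\xi_1\in{\rm d}z)$. There is $c>0$ such that, for each such $p$,
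\begin{equation}\label{eq:drift}
-q\cdot\mu\leq-4c|q|,\qquad (p-q)\cdot\tilde\mu\leq-4c|p-q|,\qquad q\in\Delta.
\end{equation}
At the vertices of $\Delta$ this follows from strict convexity of $\Lambda$, and it extends to $\Delta$ by convexity of the norm.

\begin{lemma}\label{lem:abel}
Let $\zeta_1,\zeta_2,\ldots$ be iid with mean $\bar\zeta$, and let $\|\zeta_1\|$ have a finite exponential moment. Put
\[G_N=\sup_{k\geq0}\Big\{\Big\|\sum_{j=N+1}^{N+k}(\zeta_j-\bar\zeta)\Big\|-ck\Big\}.\]
Then $G_0$ has a finite exponential moment and $G_N/N\to0$ a.s. Suppose that $(v_k)_{k\geq1}$ is eventually zero and that, for all $k$,
\[v_k\cdot\bar\zeta\leq-4c|v_k|,\qquad \sum_{j\geq k}|v_j-v_{j+1}|\leq3|v_k|.\]
Then $k|v_k|\leq3\sum_j|v_j|$ for all $k$, and
\begin{equation}\label{eq:abel}
\sum_{k>N}v_k\cdot\zeta_k\leq3|v_{N+1}|G_N-c\sum_{k>N}|v_k|,\qquad N\geq0.
\end{equation}
\end{lemma}
\begin{proof}
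The variable $G_0$ is the largest of $2d$ suprema of light-tailed random walks with negative drift, so its tail is exponentially bounded. All $G_N$ have the same law, and the Borel--Cantelli lemma gives $G_N/N\to0$. The bound on $k|v_k|$ follows from $|v_k|\leq3|v_j|$ for $j\leq k$.

It suffices to prove~\eqref{eq:abel} for $N=0$. Summation by parts gives
\[\sum_kv_k\cdot(\zeta_k-\bar\zeta)\leq\sum_k|v_k-v_{k+1}|(G_0+ck)\leq3|v_1|G_0+3c\sum_k|v_k|,\]
and it remains to add $\sum_kv_k\cdot\bar\zeta$.
\end{proof}

By~\eqref{eq:drift} the lemma applies to every price path, with $v_k=q_k$ and $\zeta_k=-\xi_k$. From now on $G_N$ refers to this choice. In particular, $U\leq3\kappa G_0<\infty$.

\begin{lemma}\label{lem:H}
For $\eta\in(0,\kappa)$ let $H$ be the supremum of the values of price paths with $|q_1-p^j|>\eta$ for all $j\in J$. Then $\e e^{(1+\delta)H}<\infty$ for some $\delta\in(0,1)$.
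\end{lemma}
\begin{proof}
Choose $\eta'>0$ with $\e e^{6\eta'G_0}<\infty$. Let $D$ be the compact set of $q\in\Delta$ with $|q|\geq\eta'$ and $|q-p^j|\geq\eta/2$ for all $j\in J$. By~\eqref{eq:away}, each path in question spends its first $k\geq0$ steps in $D$ and then has $|q_{k+1}|<\eta'$. By~\eqref{eq:abel} the remaining steps contribute at most $3\eta'G_k$, which is independent of $\xi_1,\ldots,\xi_k$.

The function $(q,h)\mapsto\e e^{-q\cdot\xi_1+h\|\xi_1\|}$ is continuous near $D\times\{0\}$ and smaller than $1$ on this set. So there are $\delta,\vartheta\in(0,1)$ and a grid of half-open cubes such that
\[\e\sup_{q\in D\cap I}e^{-(1+\delta)q\cdot\xi_1}\leq\vartheta\]
for each of the finitely many cubes $I$ meeting $D$. Let $l$ be their number. A monotone path never returns to a cube it has left, so at most $l!(k+1)^l$ sequences of cubes of length $k$ are possible. Therefore
\[\e e^{(1+\delta)H}\leq\e e^{6\eta'G_0}\sum_{k\geq0}l!(k+1)^l\vartheta^k<\infty.\qedhere\]
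\end{proof}

\subsection{Reduction to a renewal problem}
We use the following case of Goldie's implicit renewal theorem~\cite[Thm.~2.3 and Lem.~9.4]{goldie}. Let $A$ be non-arithmetic with $\e e^A=1$ and $\e A^+e^A<\infty$. Let $Y\eqd Y'$ be finite random variables, with $Y'$ independent of $A$. If $\e|e^Y-e^{A+Y'}|<\infty$, then $e^t\p(Y>t)$ has a finite limit as $t\to\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:CL}]
\emph{Step 1: the constants.} For $j\in J$ and $N\geq0$, let $U_j^N$ be the supremum of the values of paths that satisfy, for some $n\geq0$,
\[q_k=p^j\ \ (k\leq n),\qquad q_k\leq p^j\ \ (k>n),\qquad q_k=0\ \ (k>n+N).\]
This variable does not depend on $a$. Let $B$ be the supremum restricted to $n=0$. A linear function on $\Delta$ is maximal at a vertex, so $\e e^B<\infty$. Moreover,
\[U_j^N=\max(B,\,-p^j\cdot\xi_1+Y'),\]
where $Y'$ is $U_j^N$ computed from $\xi_2,\xi_3,\ldots$. The difference in Goldie's theorem is thus bounded by $e^B$, and $e^t\p(U_j^N>t)\to C_j^N$. These limits are non-decreasing in $N$, and $C_j^0>0$ by the classical Cram\'er--Lundberg theorem. Put $C_j=\lim_NC_j^N\in(0,\infty]$.

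\emph{Step 2: the lower bound.} Suppose that $U_i^N>t$ and $U_j^N>t$ for distinct $i,j\in J$, and take two paths showing this. The possibility that one of them has $n=0$ has probability $o(e^{-t})$. Otherwise their average is a price path with value above $t$. It starts at $(p^i+p^j)/2$, which is not on an extreme ray, so $H>t$ for a small fixed $\eta$. By Lemma~\ref{lem:H} this also has probability $o(e^{-t})$. Bonferroni's inequality and $N\to\infty$ give
\begin{equation}\label{eq:lower}\liminf_{t\to\infty}e^t\p(U>t)\geq\sum_{j\in J}C_j.\end{equation}

\emph{Step 3: paths seen from their departure time.} Fix $j\in J$ and write $p=p^j$. Under a new measure $\tilde\p$, let $(\xi_k)_{k\in\mathbb Z}$ be independent, with the tilted law for $k\leq0$ and the original law for $k\geq1$. Let $\tilde G_N$ be the variables of Lemma~\ref{lem:abel} for $\zeta_k=\xi_{1-k}$. Choose $\eta$, the same for all $j\in J$, so that $\tilde\e e^{6\eta\tilde G_0}<\infty$ and the points $0$ and $p^i$, $i\in J$, are more than $3\eta$ apart.

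A price path that is not counted in $H$ starts within $\eta$ of some $p^i$, $i\in J$. Let $A_t$ be the event that some path starting within $\eta$ of $p$ has value above $t$. Such a path stays within $\eta$ of $p$ for its first $n\geq1$ steps and is farther away at step $n+1$. Shift time by $n$. Its value becomes $S_n+f(q)$, where
\[S_n=-p\cdot(\xi_{1-n}+\dots+\xi_0),\qquad f(q)=\sum_{-n<k\leq0}(p-q_k)\cdot\xi_k-\sum_{k\geq1}q_k\cdot\xi_k.\]
Let $F_n$ be the supremum of $f$ over all such shifted paths $(q_k)_{k>-n}$, and put $F^*=\sup_nF_n$.

Lemma~\ref{lem:abel} applies to the first sum in $f$, with $v_k=p-q_{1-k}$ for $k\leq n$ and $v_k=0$ otherwise. Indeed, the drift condition is~\eqref{eq:drift}, and by~\eqref{eq:away}
\[\sum_{l\geq k}|v_l-v_{l+1}|=|q_{1-n}-q_{1-k}|+|p-q_{1-n}|\leq3|v_k|,\qquad k\leq n.\]
Also by~\eqref{eq:away}, $|q_1-p^i|\geq|q_0-p^i|/2>\eta$ for $i\in J\setminus\{j\}$. Hence $F^*\leq3\eta\tilde G_0+H$ with independent summands, and
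\begin{equation}\label{eq:moment}\tilde\e e^{(1+\delta)F^*}<\infty.\end{equation}

Let $F^N$ be the supremum of $f$ over sequences $p\geq q_{1-N}\geq\dots\geq q_N$ in $\cP$, extended by $p$ on the left and by $0$ on the right. We claim that
\begin{equation}\label{eq:usc}\limsup_{n\to\infty}F_n\leq\lim_{N\to\infty}F^N\qquad\tilde\p\text{-a.s.}\end{equation}
Fix an outcome for which $G_0,\tilde G_0$ are finite and $G_N,\tilde G_N=o(N)$. We may assume that the left side is not $-\infty$. Along a subsequence of $n$, choose admissible paths $q^n$ such that $f(q^n)$ tends to the left side and $q^n$ converges termwise to a sequence $(q_k)_{k\in\mathbb Z}$. By~\eqref{eq:abel} with $N=0$, the sums
\[\sum_{-n<k\leq0}|p-q^n_k|+\sum_{k\geq1}|q^n_k|\]
are bounded by some $b$. So $|p-q^n_{-N}|$ and $|q^n_{N+1}|$ are at most $3b/N$ for $n>N$. It follows that $q_k\to p$ as $k\to-\infty$, and therefore $q_k\leq p$ for all $k$. The terms of $f(q^n)$ with $-N<k\leq N$ thus have a limiting sum of at most $F^N$. By~\eqref{eq:abel} the other terms add at most $9b(G_N+\tilde G_N)/N$. This proves~\eqref{eq:usc}.

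\emph{Step 4: the upper bound.} Put
\[Y_t=\sum_{n\geq1}e^{t-S_n}1_{\{t-S_n<F^*\}}.\]
Under $\tilde\p$ the walk $S_n$ has positive drift. So the number of its visits to a unit interval has moments of all orders, bounded uniformly over the intervals. Split the sum according to $t-S_n\in[l,l+1)$ and apply H\"older's inequality, with $\omega<1$ such that $\omega(1+\delta)>1$. For any event $E$,
\begin{equation}\label{eq:ui}
\tilde\e(Y_t;E)\leq\text{const}\sum_{l\in\mathbb Z}e^l\min\{\tilde\p(F^*>l),\tilde\p(E)\}^\omega.
\end{equation}
By~\eqref{eq:moment} the right side is finite and tends to $0$ with $\tilde\p(E)$. The original law of $(\xi_k)_{k>-n}$ has density $e^{-S_n}$ with respect to $\tilde\p$. Hence $e^t\p(A_t)\leq\tilde\e Y_t$ is bounded. Together with Lemma~\ref{lem:H} and~\eqref{eq:lower}, this shows that the constants $C_j$, $j\in J$, are finite.

Fix $\epsilon>0$ and $n_0\geq N$. After a shift by $n\geq N$ we have $U_j^{2N}\geq S_n+F^N$. The same union bound and change of measure therefore give
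\[e^t\p(A_t,\ U_j^{2N}\leq t-\epsilon)\leq\tilde\e(Y_t;E),\]
where
\[E=\Big\{\sup_{n\geq n_0}F_n>F^N+\epsilon\Big\}\cup\Big\{\max_{n<n_0}S_n+F^*>t\Big\}.\]
By~\eqref{eq:usc}, $\tilde\p(E)$ is made arbitrarily small by taking $N$, then $n_0$, and then $t$ large. Thus~\eqref{eq:ui} yields $\limsup_te^t\p(A_t)\leq e^\epsilon C_j$. Sum over $j\in J$, add $\p(H>t)=o(e^{-t})$ and let $\epsilon\downarrow0$. The result matches~\eqref{eq:lower}, and~\eqref{eq:U} completes the proof.
\end{proof}

\subsection{The critically loaded queue}
We need the following facts about standard Brownian motion in a wedge of angle $\beta$. Let the reflection angles be $\theta_1,\theta_2$, measured from the inner normals towards the corner, and suppose that $\alpha^*=(\theta_1+\theta_2)/\beta\in(0,2)$. Then the corner is hit a.s.~\cite{VW}, and the inverse local time there is a stable subordinator of index $\alpha^*/2$~\cite{williams}. For the process started at the corner, the last visit $g$ to the corner before time $1$ therefore has the beta law with parameters $\alpha^*/2$ and $1-\alpha^*/2$.

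\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Since $r_1r_2>1$, the dual workload is the image of $-X$ under a Lipschitz reflection map. Under diffusive scaling it converges to a reflected Brownian motion. The linear map that standardizes the covariance turns the quadrant into a wedge of angle $\beta$, with reflection angles $\theta(\rho_1\sigma_1/\sigma_2)$ and $\theta(\rho_2\sigma_2/\sigma_1)$. The function $\theta$ is increasing and $\theta(r)+\theta(1/r)=\beta$, as is seen by differentiating and putting $r=1$. Hence $\alpha^*=2-\alpha\in(0,1)$.

Write $|w|=w_1+w_2$ for $w\geq0$. We first show that, for the queue started at~$w$,
\begin{equation}\label{eq:tight}T/(1+|w|^2)\quad\text{is tight uniformly in }w\geq0.\end{equation}
Choose $t_0$ so that the limit process started at $\one$ hits the corner before $t_0$ with probability above $1/2$. Let $s=|w|$ and $\eta\in(0,1)$. Run the queue until $|W|\leq\eta s$, but for at most $\lceil t_0s^2\rceil$ steps, and call the final state $w'$. Compare with the queue started at $s\one$ and use the invariance principle. This gives $\p(|w'|\leq\eta s)\geq1/2$ for all $s\geq s_0$, where $s_0=s_0(\eta)\geq1$.

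Since $\Pi^*z\leq z^+$, Doob's inequality gives $|w'|/s\leq1+\Xi$ with $\Xi\geq0$ and $\e\Xi\leq C$, where $C$ does not depend on $\eta$ or $s\geq1$. For $b\in(0,1)$ we obtain
\[\e(|w'|/s)^b\leq\eta^b+(1+C)^b-1/2.\]
This is at most $3/4$ if first $b$ and then $\eta$ are chosen small. Repeat such stages until one ends in $\{|w|<s_0\}$. By subadditivity of $t\mapsto t^{b/2}$, their total duration $T'$ satisfies
\[\e(T')^{b/2}\leq(t_0+1)^{b/2}s^b\sum_{k\geq0}(3/4)^k.\]
Because $\p(\xi_1>0)>0$, from any bounded set the queue empties within a fixed number of steps with probability bounded away from zero. After a failed attempt from $\{|w|<s_0\}$ the state is tight, and so is the time needed to return to this set. The number of attempts has a geometric tail, which proves~\eqref{eq:tight}. The same emptying argument shows that $V(x)<\infty$, since $\{w\geq0:x-w\in K\}$ is bounded. The term $n=0$ gives $V(x)\geq1$.

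Now start the queue empty and let $g_n$ be its last zero up to time $n$. For $s\in(0,1)$, weak convergence gives $\limsup_n\p(g_n\geq sn)\leq\p(g\geq s)$. For $0<\epsilon<1-s$ and any $\delta>0$ it also gives
\[\liminf_n\p\Big(\min_{sn\leq k\leq(1-\epsilon)n}|W(k)|<\delta\sqrt n\Big)\geq\p(s\leq g\leq1-\epsilon).\]
By~\eqref{eq:tight} and the strong Markov property, such a visit is followed by a zero within $\epsilon n$ steps with probability close to $1$, when $\delta$ is small and $n$ is large. Letting $\delta\downarrow0$ and then $\epsilon\downarrow0$, we conclude that $g_n/n$ converges in law to $g$.

The zeros of the queue form a renewal process with increments distributed as $T$. By the Dynkin--Lamperti theorem~\cite[Thm.~8.6.3]{BGT}, the beta limit for $g_n/n$ is equivalent to regular variation of $\p(T>n)$ with index $-\alpha^*/2=\alpha/2-1$.

Finally, apply the duality~\eqref{eq:law} and split the path of the queue at its last zero. For $z\in(0,1)$,
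\[\sum_{n\geq0}z^n\phi_n(x)=\frac{\sum_{n\geq0}z^n\p(x-W(n)\in K,\ T>n)}{(1-z)\sum_{n\geq0}z^n\p(T>n)}.\]
The numerator tends to $V(x)$ as $z\uparrow1$. Both $\phi_n(x)$ and $\p(T>n)$ are monotone in $n$. Karamata's theorem for power series~\cite[Cor.~1.7.3]{BGT} now gives the stated asymptotics, with the constant $1/(\Gamma(\alpha/2)\Gamma(1-\alpha/2))=\sin(\pi\alpha/2)/\pi$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:ring} explains why the risk problem of~\cite{IB} and the queueing problem of~\cite{BI} are solved by the same Wiener--Hopf factors. The survival probability is the distribution function of the workload with respect to the cone $K$, rather than the quadrant.

Several questions are not settled here. Theorem~\ref{thm:CL} excludes directions in which some company starts without capital, because~\eqref{eq:away} relies on $a>0$. Its constants are identified only as monotone limits. Theorem~\ref{thm:critical} does not determine the slowly varying factor and does not cover $\alpha\geq2$, which may occur under negative correlation. It would also be interesting to know whether the recursion for $M_n$ leads to stochastic decompositions in networks other than rings.

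\end{document}
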